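# Log-concave priors and compositional functions: exact rates for the posterior, its mean and its mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process priors cannot learn generalized additive functions at the minimax rate. We ask whether the obstacle is Gaussianity or already log-concavity. For Lipschitz generalized additive functions of $d\ge2$ variables observed in white noise, we determine up to constants the best rate achievable with any log-concave prior. It is $n^{-2/(d+5)}$ for the posterior distribution, $n^{-3/(d+8)}$ for the posterior mean, and the minimax rate $n^{-1/3}$ for the posterior mode. All three upper bounds come from an optimal transport construction that applies to arbitrary function classes. In particular, least squares with a suitable convex penalty attains the metric entropy rate on every class, convex or not.

## 1 Introduction

Compositional structure is a standard explanation for the success of deep methods. Deep networks and deep Gaussian processes learn compositions of smooth functions at nearly minimax rates [1, 2, 3]. Giordano, Ray and Schmidt-Hieber [4] showed that ordinary Gaussian process (GP) priors do not. Over Lipschitz generalized additive functions, whose minimax rate is $n^{-1/3}$, no GP posterior contracts faster than $n^{-(d+2)/(4d+4)}$.

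Their proof uses the linearity of the posterior mean. A similar obstruction arises for spatially inhomogeneous Besov classes, and there it is removed by replacing Gaussian coefficients with Laplace coefficients [5]. The resulting prior is not hierarchical. It is still *log-concave*, so the posterior is unimodal and its mode solves a convex problem. Can some log-concave prior learn compositional functions as well?

The answer depends on which feature of the posterior is used. Consider $\beta$-smooth functions that depend on $d$ inputs through $t<d$ additive features. We show that the best possible rates are $n^{-\beta/(2\beta+D)}$, with the following effective dimensions $D$.

| Procedure | $D$ | Rate for the class of [4] |
|---|---|---|
| Posterior mode, best log-concave prior | $t$ | $n^{-1/3}$ |
| Posterior mean, best log-concave prior | $(d+2t)/3$ | $n^{-3/(d+8)}$ |
| Full posterior, best log-concave prior | $(d+t)/2$ | $n^{-2/(d+5)}$ |
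| Best GP prior, for comparison | $d$ | $n^{-1/(d+2)}$ |

Every log-concave prior therefore suffers from a curse of dimensionality, both in its posterior draws and in their mean. The mode can avoid it completely. Indeed, for any $N$ functions we construct a convex penalty whose least squares estimator has squared risk within $2(\log N)/n$ of the squared error of the best of them.

In related work, Suzuki and Nitanda [6] give lower bounds for linear estimators under composition, and Ohn [7] shows that honest GP credible balls are too wide for generalized additive functions. The closest precedent for the gap between mode and posterior is the result of Castillo, Schmidt-Hieber and van der Vaart [8] that the Laplace prior behind the lasso has a suboptimal posterior. Further lower bounds for Laplace and related priors appear in [9, 10, 11]. Those results concern specific families of priors, whereas we allow arbitrary dependence between coefficients.

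For point estimation, least squares over a convex set need not be minimax [12], and convex penalties can fall short of the exact Bayes risk in linear models [13]. Oracle inequalities of the form proved here are known for exponential weights [14, 15] and $Q$-aggregation [16]. Neither is in general a least squares estimator with a penalty that is convex in the fitted function. To our knowledge, the existence of such a penalty for every finite family is new.

## 2 Main results

### 2.1 Problem setup and log-concave priors

As in [4], we observe
$$dY_x=f_0(x)\,dx+n^{-1/2}\,dW_x,\qquad x\in[0,1]^d,$$
with law $P_{f_0}$ and expectation $E_{f_0}$.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2=L^2[0,1]^d$, and $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. Set $Y(f)=\int f\,dY$. The Kullback–Leibler divergence is $\mathrm{KL}$ and the quadratic Wasserstein distance is $\mathcal W_2$. Unless stated otherwise, constants $c,C>0$ depend only on $d,t,\beta$.

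A probability measure on $\mathbb R^m$ is log-concave if it has a log-concave density on some affine subspace. A Borel prior $\Pi$ on $L^2$ is *log-concave* if all its finite-dimensional projections are. Examples are GPs with any mean, Laplace series priors, and uniform distributions on finite-dimensional convex bodies. Priors may depend on $n$.

The posterior is $\Pi(df|Y)\propto e^{nY(f)-n\|f\|^2/2}\,\Pi(df)$, and its mean is denoted by $\bar f_n$. Suppose that $\Pi$ has density proportional to $e^{-U}$ on a finite-dimensional affine subspace, with $U$ convex and lower semicontinuous. Then the *posterior mode* is the penalized least squares estimator
$$\hat f_n=\arg\min_f\Big\{\frac n2\|f\|^2-nY(f)+U(f)\Big\}.$$

Fix $\beta\ge1$ and integers $1\le t<d$, and put $b=\lceil\beta\rceil-1$. The unit $\beta$-Hölder ball consists of the functions whose derivatives of order at most $b$ are bounded by one and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant one. Let $\mathcal G_{t,\beta}$ be the class of functions
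$$f_0(x)=h\Big(\sum_{i=1}^dg_{1i}(x_i),\ \dots,\ \sum_{i=1}^dg_{ti}(x_i)\Big),$$
where $h:\mathbb R^t\to\mathbb R$ and all $g_{ri}:[0,1]\to\mathbb R$ lie in the unit $\beta$-Hölder ball. The class studied in [4] is $\mathcal G_{1,1}$. We write
$$r_n(D)=n^{-\beta/(2\beta+D)}.$$
Since $\mathcal G_{t,\beta}$ contains a Hölder ball in $t$ variables, no estimator converges uniformly faster than $r_n(t)$.

### 2.2 Exact rates for compositional functions

We begin with the full posterior.

**Theorem 1.** *Let $D=(d+t)/2$. Every sequence of log-concave priors $\Pi_n$ satisfies*
$$\sup_{f_0\in\mathcal G_{t,\beta}}E_{f_0}\Pi_n\big(f:\|f-f_0\|\ge c\,r_n(D)\,\big|\,Y\big)\to1.$$
*Conversely, there are log-concave priors $\Pi_n$ with*
$$\sup_{f_0\in\mathcal G_{t,\beta}}E_{f_0}\int\|f-f_0\|^2\,\Pi_n(df|Y)\le C\,r_n(D)^2 .$$

The posterior mean can be polynomially more accurate, but it also misses the minimax rate.

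**Theorem 2.** *Let $D=(d+2t)/3$. For every sequence of log-concave priors, the posterior means satisfy*
$$\sup_{f_0\in\mathcal G_{t,\beta}}P_{f_0}\big(\|\bar f_n-f_0\|\ge c\,r_n(D)\big)\to1.$$
*Conversely, there are log-concave priors with $\sup_{f_0\in\mathcal G_{t,\beta}}E_{f_0}\|\bar f_n-f_0\|^2\le C\,r_n(D)^2$.*

The mode has no such limitation.

**Theorem 3.** *There are log-concave priors whose posterior modes satisfy*
$$\sup_{f_0\in\mathcal G_{t,\beta}}E_{f_0}\|\hat f_n-f_0\|^2\le C\,r_n(t)^2 .$$

For $\mathcal G_{1,1}$, both lower bounds exceed the bound of [4] by a power of $n$ for every $d\ge2$, although they cover many more priors. The proofs use only linear $g_{ri}$, so the same rates hold for single-index and multi-index models.

The last row of the table is included only as a benchmark. Its lower bound follows by inserting the orthogonal functions $ck^{-\beta}\cos(2\pi a\cdot x)$, $a\in\{1,\dots,k\}^d$, into the one-sparse reduction of [4].

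No prior is optimal in both Theorem 1 and Theorem 2. The next result gives the exact cost of improving the mean.

**Theorem 4.** *Let $(d+2t)/3\le D\le(d+t)/2$ and*
$$\tilde r_n(D)=r_n(D)\,n^{\frac{d+t-2D}{4\beta+2D}}.$$
*Suppose that log-concave priors $\Pi_n$ satisfy $\sup_{f_0\in\mathcal G_{t,\beta}}E_{f_0}\|\bar f_n-f_0\|\le C_0\,r_n(D)$. Then, at the truth $f_0=0$,*
$$E_0\Pi_n\big(f:\|f\|\ge c\,\tilde r_n(D)\,\big|\,Y\big)\to1,$$
*where $c$ also depends on $C_0$. Conversely, there are log-concave priors such that, for all $f_0\in\mathcal G_{t,\beta}$,*
$$E_{f_0}\|\bar f_n-f_0\|^2\le C\,r_n(D)^2,\qquad E_{f_0}\int\|f-f_0\|^2\,\Pi_n(df|Y)\le C\,\tilde r_n(D)^2 .$$

For example, on $\mathcal G_{1,1}$ with $d\ge7$, every log-concave prior whose mean attains the rate $n^{-3/(d+8)}$ has an inconsistent posterior at zero.

### 2.3 Log-concave priors for arbitrary function classes

The upper bounds are consequences of the following nonasymptotic result.

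**Theorem 5.** *Let $f_1,\dots,f_N$ be distinct elements of an $m$-dimensional subspace of $L^2$, and let $\pi_1,\dots,\pi_N>0$ sum to one.*

*(i) There is a log-concave prior such that, for all $f_0\in L^2$,*
$$E_{f_0}\|\hat f_n-f_0\|^2\le\min_j\Big\{\|f_j-f_0\|^2+\frac2n\log\frac1{\pi_j}\Big\}.$$

*(ii) For every $s>0$ there is a log-concave prior such that, for all $f_0\in L^2$,*
$$E_{f_0}\|\bar f_n-f_0\|^2\le\Delta_s+\frac{2s^2m}{n},\qquad E_{f_0}\int\|f-f_0\|^2\,\Pi(df|Y)\le\Delta_s+\frac{2sm}{n},$$
*where $\Delta_s=\min_j\{10\|f_j-f_0\|^2+8(ns)^{-1}\log(1/\pi_j)\}$.*

The mode in (i) is $f_\lambda=\sum_j\lambda_jf_j$, where $\lambda$ minimizes
$$\frac n2\|f_\lambda\|^2-nY(f_\lambda)+\sum_j\lambda_jw_j$$
over the probability simplex. The weights $w_j$ are dual variables for the optimal transport of the noise distribution to the measure with masses $\pi_j$ at the points $\sqrt n f_j$. No estimator can improve the constant $2$ in general, since the minimax risk in the one-sparse sequence model is $(2+o(1))(\log N)/n$ at the least favourable amplitude [17, Chapter 8].

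Suppose that a class has an $\varepsilon$-net of size $e^H$ in a space of dimension $m\ge H\ge1$. Optimizing over $s$ gives squared risks of order
$$\varepsilon^2+\frac Hn,\qquad\varepsilon^2+\frac{H^{2/3}m^{1/3}}n,\qquad\varepsilon^2+\frac{H^{1/2}m^{1/2}}n$$
for the mode, the mean and the posterior, respectively. This explains the effective dimensions in the table.

It also shows that a convex penalty is rate optimal whenever the minimax rate is determined by the usual entropy equation $H(\varepsilon)\asymp n\varepsilon^2$. One penalty can even serve $n$ different classes at once, since pooling their nets adds only $2(\log n)/n$ to each bound.

## 3 Discussion

The failure of GP posteriors found in [4] is shared by all log-concave priors. Passing from Gaussian to log-concave priors closes exactly half of the gap between the ambient and intrinsic dimensions for the posterior, and two thirds of it for the mean. Thus any prior whose posterior matches the performance of deep GPs on these classes must give up log-concavity. Point estimation can be done optimally with a convex penalty.

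Our positive results are statistical, not computational. The penalty has one weight for each element of an exponentially large net, and we give no efficient way to evaluate it. We have also treated only the white noise model.

Two questions remain open. The first is whether a single log-concave prior can attain the rates of both Theorem 1 and Theorem 3. The second is to find the exact rates for deeper compositions with varying smoothness. Theorem 5 applies to these classes, but part (ii) need not be sharp for them.

## 4 Proofs

We first collect some finite-dimensional facts. Let $\Pi$ be a log-concave prior supported on a subspace $V$. Identify $V$ with $\mathbb R^m$ and rescale by $x=\sqrt n f$. The posterior depends on the data through
$$y=\theta+Z,\qquad Z\sim\gamma=N(0,I_m),$$
where $\theta/\sqrt n$ is the projection of $f_0$ onto $V$. In these coordinates it equals
$$\nu_y(dx)=\exp\big(\langle x,y\rangle-|x|^2/2-\Lambda(y)\big)\,\Pi(dx).$$
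Its mean is $\bar x(y)=\nabla\Lambda(y)$ and its covariance is $\nabla^2\Lambda(y)$.

Suppose that a probability measure $\nu$ has density $e^{-|x|^2/2-U(x)}$ on an affine subspace, with $U$ convex. This holds for $\gamma$ and for $\nu_y$. The Poincaré, transport and logarithmic Sobolev inequalities [18, 19, 20] state that
$$\operatorname{Var}_\nu(\varphi)\le1\quad\text{for every 1-Lipschitz }\varphi,\tag{1}$$
$$\mathcal W_2^2(q,\nu)\le2\,\mathrm{KL}(q,\nu)\le\int\Big|\nabla\log\frac{dq}{d\nu}\Big|^2dq.\tag{2}$$
The first inequality in (2) holds for every probability measure $q$. We use the second only for positive $C^1$ densities on $\mathbb R^m$.

By (1), $0\preceq\nabla^2\Lambda\preceq I$. Hence $\bar x$ is 1-Lipschitz and
$$\mathrm{KL}(\nu_{y+\theta},\nu_y)=\Lambda(y)-\Lambda(y+\theta)+\langle\theta,\nabla\Lambda(y+\theta)\rangle\le|\theta|^2/2.\tag{3}$$
We also use Prékopa's theorem that marginals of log-concave functions are log-concave; see [18].

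### 4.1 A convex penalty from optimal transport

**Lemma 6.** *Let $z_1,\dots,z_N\in\mathbb R^m$ be distinct and let $\pi_j>0$ sum to one. There is a closed convex function $J$, bounded on the convex hull of the $z_j$ and infinite elsewhere, such that*
$$p_\tau(y)=\arg\min_x\big\{|x-y|^2/2+\tau J(x)\big\}$$
*satisfies, for all $\tau>0$, $\theta\in\mathbb R^m$ and $j$,*
$$E|p_\tau(\theta+\tau Z)-\theta|^2\le|z_j-\theta|^2+2\tau^2\log(1/\pi_j).$$

The first step of the proof is the classical construction of cells with prescribed masses [21]. Bounding the error by the distance from the noise to a subdifferential is also a known device [22, 23]. The new step is to use the cells as subdifferentials.

*Proof.* For $w\in\mathbb R^N$ define
$$\Omega_j=\{u:\langle u,z_j\rangle-w_j\ge\langle u,z_i\rangle-w_i\text{ for all }i\},$$
$$\Gamma(w)=E\max_j\big(\langle Z,z_j\rangle-w_j\big)+\sum_j\pi_jw_j.$$
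The function $\Gamma$ is continuous and unchanged by adding a constant to all the $w_j$. If $\min_jw_j=0$, then $\Gamma(w)\ge\sum_j\pi_jw_j$. Hence $\Gamma$ has a minimizer. Ties in the maximum have probability zero, so $\partial_j\Gamma=\pi_j-\gamma(\Omega_j)$. At a minimizer we therefore have $\gamma(\Omega_j)=\pi_j$ for all $j$.

With these weights, put
$$J(x)=\min\Big\{\sum_j\lambda_jw_j:\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jz_j=x\Big\}.$$
If $u\in\Omega_j$, then $w_i\ge w_j+\langle u,z_i-z_j\rangle$ for all $i$. Hence $J(x)\ge w_j+\langle u,x-z_j\rangle$ for all $x$. It follows that $J(z_j)=w_j$ and $\Omega_j\subset\partial J(z_j)$.

Let $x=p_\tau(\theta+\tau Z)$, so that $\theta+\tau Z-x\in\tau\,\partial J(x)$. For $u\in\Omega_j$, monotonicity of $\partial J$ gives
$$\langle x-\theta,x-z_j\rangle\le\tau\langle Z-u,x-z_j\rangle.$$
Therefore
$$|x-\theta|^2-|z_j-\theta|^2=2\langle x-\theta,x-z_j\rangle-|x-z_j|^2\le\tau^2|Z-u|^2.$$
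Minimize over $u\in\Omega_j$ and take expectations. The result follows because, by (2),
$$E\operatorname{dist}(Z,\Omega_j)^2\le\mathcal W_2^2\big(\gamma(\cdot\,|\,\Omega_j),\gamma\big)\le2\log(1/\pi_j).\qquad\square$$

### 4.2 From the penalty to the posterior, and proof of the upper bounds

Fix $s>0$ and set $\alpha=s/(1+s)$ and $\tau^2=\alpha+\alpha^2$. Then $\alpha\le\tau^2\le s$. The Moreau envelope
$$J_\tau(x)=\min_z\{|x-z|^2/2+\tau J(z)\}$$
is convex and $C^1$, with $\nabla J_\tau(x)=x-p_\tau(x)$ [24]. It grows quadratically, so $e^{-J_\tau/s}$ can be normalized to a log-concave prior. Such smoothing is used for sampling in [25]. Here it makes the posterior close to that of a Gaussian prior centred at whichever $z_j$ approximates the truth.

**Lemma 7.** *Let $\nu_y$ be the posterior for this prior. Fix $j$, and let $q_y=N((1-\alpha)z_j+\alpha y,\alpha I)$ be the posterior for the prior $N(z_j,sI)$. If $y=\theta+Z$, then*
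$$E\,\mathcal W_2^2(q_y,\nu_y)\le4|z_j-\theta|^2+\frac4s\log\frac1{\pi_j}.$$

*Proof.* The likelihood cancels in the ratio of the posteriors, so
$$\nabla\log\frac{dq_y}{d\nu_y}(x)=\frac{z_j-p_\tau(x)}s .$$
By (2), the expectation in the lemma is at most $s^{-2}E|p_\tau(X)-z_j|^2$, where $X\sim q_y$ given $y$. Unconditionally, $X\sim N(\theta',\tau^2I)$ with $\theta'=z_j+\alpha(\theta-z_j)$. Lemma 6 gives
$$E|p_\tau(X)-z_j|^2\le2E|p_\tau(X)-\theta'|^2+2|\theta'-z_j|^2\le4\alpha^2|z_j-\theta|^2+4\tau^2\log\frac1{\pi_j}.$$
Now use $\alpha\le s$ and $\tau^2\le s$. $\square$

*Proof of Theorem 5.* Let $V$ be the given subspace and take $z_j=\sqrt n f_j$. By Pythagoras' theorem it suffices to treat $f_0\in V$.

For (i), use the prior with density proportional to $e^{-J}$ on the affine hull of the $z_j$. Its posterior mode is $p_1(y)$, and Lemma 6 gives the claim.

For (ii), use the prior of Lemma 7. The Gaussian measure $q_y$ satisfies
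$$E\Big|\int x\,dq_y-\theta\Big|^2\le|z_j-\theta|^2+s^2m,\qquad E\int|x-\theta|^2\,dq_y\le|z_j-\theta|^2+sm.$$
Replacing $q_y$ by $\nu_y$ changes each of $|\int x\,dq_y-\theta|$ and $(\int|x-\theta|^2dq_y)^{1/2}$ by at most $\mathcal W_2(q_y,\nu_y)$. Apply $(u+v)^2\le2u^2+2v^2$ and Lemma 7, and divide by $n$. $\square$

*Proof of Theorem 3 and of the upper bounds in Theorems 1, 2 and 4.* Let $0<\varepsilon\le1$. A $\beta$-Hölder ball on an $r$-dimensional cube has sup-norm entropy $O(\varepsilon^{-r/\beta})$ [26, Theorem 2.7.1]. The link $h$ is Lipschitz and is only evaluated on $[-d,d]^t$. Covering $h$ and the $g_{ri}$ separately therefore gives an $\varepsilon$-net of $\mathcal G_{t,\beta}$ of size $N$, with $\log N\le C\varepsilon^{-t/\beta}$. Theorem 5(i), with uniform weights and $\varepsilon=r_n(t)$, proves Theorem 3.

Since $\beta\ge1$, the chain rule shows that $\mathcal G_{t,\beta}$ is bounded in $\beta$-Hölder norm on $[0,1]^d$. It is thus approximated within $\varepsilon$ by a space $V$ of piecewise polynomials of dimension $m\le C\varepsilon^{-d/\beta}$. Projecting the net onto $V$ and removing repetitions gives a $2\varepsilon$-net in $V$.

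For $D$ as in Theorem 4, take $\varepsilon=r_n(D)$ and $s=\varepsilon^{(D-t)/\beta}$. Then $n\varepsilon^2=\varepsilon^{-D/\beta}$ and
$$\frac{\log N}s\le Cn\varepsilon^2,\qquad s^2m\le C\varepsilon^{-(d+2t-2D)/\beta}\le Cn\varepsilon^2,\qquad sm\le C\varepsilon^{-(d+t-D)/\beta}=Cn\,\tilde r_n(D)^2.$$
Since $r_n(D)\le\tilde r_n(D)$, Theorem 5(ii) gives the upper bounds in Theorem 4. The two endpoint values of $D$ give those in Theorems 1 and 2. $\square$

### 4.3 A general lower bound for log-concave priors

We start with an inequality in the spirit of Assouad's lemma. It says that a concentrated log-concave measure cannot be moved cheaply to every vertex of a cube. Write $\operatorname{Av}_\sigma$ for the average over $\sigma\in\{-1,1\}^S$.

**Lemma 8.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^S$ with mean $\bar u$, and let $\mu_\sigma$ be arbitrary probability measures on $\mathbb R^S$. For $\kappa,\rho>0$ with $\kappa\rho\ge1$,*
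$$\frac S2\le\kappa\int|u-\bar u|_1\,d\mu+\frac1{\kappa\rho}\operatorname{Av}_\sigma\mathrm{KL}(\mu_\sigma,\mu)+\frac1\rho\operatorname{Av}_\sigma\int|u-\rho\sigma|_1\,d\mu_\sigma .$$

*Proof.* Define
$$\Psi(v)=-\log\int e^{-\kappa|u-v|_1}\,d\mu(u).$$
This function is nonnegative, and it is convex by Prékopa's theorem. For every probability measure $\mu'$, the Gibbs variational inequality gives
$$\Psi(v)\le\mathrm{KL}(\mu',\mu)+\kappa\int|u-v|_1\,d\mu'.\tag{4}$$

For all real $r$ we have $e^{-|r-1|}+e^{-|r+1|}\le1+e^{-2}$. Applying this in each coordinate shows that $\sum_\sigma e^{-\Psi(v+\sigma/\kappa)}\le(1+e^{-2})^S$ for every $v$. By Jensen's inequality,
$$\operatorname{Av}_\sigma\Psi(v+\sigma/\kappa)\ge S\log\frac2{1+e^{-2}}\ge\frac S2.$$

Take $\lambda=1/(\kappa\rho)\le1$ and $v=(1-\lambda)\bar u$. Then $v+\sigma/\kappa=(1-\lambda)\bar u+\lambda\rho\sigma$. Convexity and nonnegativity give
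$$S/2\le\Psi(\bar u)+\lambda\operatorname{Av}_\sigma\Psi(\rho\sigma).$$
Apply (4) with $\mu'=\mu$ to the first term and with $\mu'=\mu_\sigma$ to the others. $\square$

Consider vectors $e_{a,\ell}$ in a Hilbert space, where $a$ takes $B$ values and $\ell$ takes $S$ values. We call them a *$(B,S,A)$-system* if $(e_{a,\ell})_\ell$ is orthonormal for each $a$ and
$$\Big\|\sum_{a,\ell}v_{a,\ell}\,e_{a,\ell}\Big\|^2\le A\sum_{a,\ell}v_{a,\ell}^2\quad\text{for all real }v_{a,\ell}.\tag{5}$$
Given such a system and $\rho\ge8$, let $\Theta$ consist of $0$ and all the vectors $\theta_{a,\sigma}=\rho\sum_\ell\sigma_\ell e_{a,\ell}$. This is a block version of the one-sparse model of [4]. Put
$$R^2=\frac{S\rho^2}{64},\qquad\tilde R^2=\frac{BS}{2^{10}A\rho^2}.$$

**Lemma 9.** *Consider a $(B,S,A)$-system and a log-concave prior in $\mathbb R^m$. If $E|\bar x(\theta+Z)-\theta|^2\le R^2$ for all $\theta\in\Theta$, then*
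$$E\int|x|^2\,d\nu_Z\ge\tilde R^2\qquad\text{and}\qquad B\le2^{14}A\rho^6.$$

*Proof.* Let $\Sigma=E\operatorname{Cov}(\nu_Z)$ and $b_a^2=S^{-1}\sum_\ell\langle\Sigma e_{a,\ell},e_{a,\ell}\rangle$, with $b_a\ge0$. Fix $a$. Apply Lemma 8, with $\kappa=4\rho$, to the images $\mu$ and $\mu_\sigma$ of $\nu_Z$ and $\nu_{\theta_{a,\sigma}+Z}$ under the map $x\mapsto(\langle x,e_{a,\ell}\rangle)_\ell$.

We bound the expectations of the three terms. By Cauchy–Schwarz,
$$E\int|u-\bar u|_1\,d\mu\le Sb_a.$$
By (3) and data processing, $\mathrm{KL}(\mu_\sigma,\mu)\le S\rho^2/2$. Each coordinate of $\mu_\sigma$ has variance at most one, so the hypothesis gives
$$E\int|u-\rho\sigma|_1\,d\mu_\sigma\le S+\sqrt S\,R=S(1+\rho/8).$$
Lemma 8 now yields $\frac12\le4\rho b_a+\frac18+\frac1\rho+\frac18$. Since $\rho\ge8$, we obtain $b_a\ge1/(32\rho)$.

Let $G=\sum_{a,\ell}e_{a,\ell}e_{a,\ell}^\top$. Summing over $a$ gives
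$$\operatorname{tr}(G\Sigma)\ge\frac{BS}{2^{10}\rho^2}.\tag{6}$$
By (5), $0\preceq G\preceq AI$. Hence $E\int|x|^2d\nu_Z\ge\operatorname{tr}\Sigma\ge\tilde R^2$, which is the first claim.

The Jacobian of $\bar x$ is the posterior covariance. Using Gaussian integration by parts, the hypothesis at $\theta=0$, and $\operatorname{tr}G=BS$, we get
$$\operatorname{tr}(G\Sigma)=E\langle\bar x(Z),GZ\rangle\le R\sqrt{\operatorname{tr}G^2}\le R\sqrt{ABS}=\frac{S\rho\sqrt{AB}}8.$$
Comparison with (6) proves the second claim. $\square$

The next lemma turns these moment bounds into probability bounds for priors of any dimension. Its proof is in Appendix A.

**Lemma 10.** *Consider a $(B,S,A)$-system in $L^2$, a number $\rho\ge8$ and a log-concave prior $\Pi$ on $L^2$. At least one of the following holds.*

*(a) For some $f_0\in n^{-1/2}\Theta$, both*
$$P_{f_0}\Big(\|\bar f_n-f_0\|<\frac R{2\sqrt n}\Big)\quad\text{and}\quad E_{f_0}\Pi\Big(\|f-f_0\|<\frac R{2\sqrt n}\,\Big|\,Y\Big)$$
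*are at most $32/R^2$.*

*(b) $B\le2^{14}A\rho^6$ and $E_0\Pi\big(\|f\|<\tilde R/(2\sqrt n)\,\big|\,Y\big)\le32/\tilde R^2$.*

### 4.4 Construction of ridge functions and proof of the lower bounds

**Lemma 11.** *There are $A,c_1>0$, depending only on $d,t,\beta$, with the following property. For every integer $k\ge1$, there is a $(k^{d-t},k^t,A)$-system in $L^2$ such that*
$$c_1k^{-\beta-t/2}\sum_\ell\sigma_\ell e_{a,\ell}\in\mathcal G_{t,\beta}\qquad\text{for all }a\text{ and all signs }\sigma_\ell .$$

*Proof.* As in ridgelet analysis [27], we use a profile with vanishing moments. Let $\psi$ be the $d$th derivative of a nonzero function in $C_c^\infty(0,1)$, normalized in $L^2(\mathbb R)$. Its Fourier transform decays rapidly and satisfies $\hat\psi(\xi)=O(|\xi|^d)$ at zero.

Put $K=(d+1)k$ and $x'=(x_{t+1},\dots,x_d)$. For $a\in\{0,\dots,k-1\}^{d-t}$ and $\ell\in\{dk,\dots,K-1\}^t$, define
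$$e_{a,\ell}(x)=K^{t/2}\,\psi(Kx_1+a\cdot x'-\ell_1)\prod_{r=2}^t\psi(Kx_r-\ell_r).$$
For each $x'\in[0,1]^{d-t}$, the support in $(x_1,\dots,x_t)$ lies in $[0,1]^t$. Integrals in these variables can therefore be taken over $\mathbb R^t$. For fixed $a$ the functions have disjoint supports and norm one.

The sum in the statement equals $h(x_1+a\cdot x'/K,x_2,\dots,x_t)$. Here $h$ is a sum of disjoint smooth bumps of width $1/K$ and height of order $c_1k^{-\beta}$, so it lies in the unit Hölder ball when $c_1$ is small. The inner functions are linear with slopes in $[0,1]$. This proves membership in $\mathcal G_{t,\beta}$.

It remains to check (5). Terms with different $(\ell_2,\dots,\ell_t)$ are orthogonal, so we may fix these indices. Put $F_a(\xi)=\sum_{\ell_1}v_{a,\ell}e^{-2\pi i\xi\ell_1}$. Plancherel's identity in the variable $Kx_1$ gives
$$\Big\|\sum_{a,\ell_1}v_{a,\ell}e_{a,\ell}\Big\|^2=\int_{\mathbb R}|\hat\psi(\xi)|^2\int_{[0,1]^{d-t}}\Big|\sum_aF_a(\xi)e^{2\pi i\xi\,a\cdot x'}\Big|^2dx'\,d\xi.$$
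In the inner integral, rescale $x'$ by $|\xi|$ and enlarge the domain to $[0,\lceil|\xi|\rceil]^{d-t}$. Orthogonality of the exponentials bounds this integral by
$$(1+|\xi|^{-1})^{d-t}\sum_a|F_a(\xi)|^2.$$
Each $F_a$ is 1-periodic, with $\int_0^1|F_a|^2=\sum_{\ell_1}v_{a,\ell}^2$. Thus (5) holds with
$$A=\sup_{0<\xi<1}\sum_{j\in\mathbb Z}|\hat\psi(\xi+j)|^2\big(1+|\xi+j|^{-1}\big)^{d-t}<\infty.\qquad\square$$

*Proof of the lower bounds in Theorems 1, 2 and 4.* Let $D$ be as in the relevant theorem, so that $D>t$. For a constant $\zeta>0$, take
$$k=\lceil\zeta n^{1/(2\beta+D)}\rceil,\qquad S=k^t,\qquad B=k^{d-t},\qquad\rho=c_1\sqrt n\,k^{-\beta-t/2}.$$
With the system of Lemma 11, we have $n^{-1/2}\Theta\subset\mathcal G_{t,\beta}$. As $n\to\infty$,
$$\rho^2\sim c_1^2\zeta^{-(2\beta+D)}k^{D-t},\qquad\frac R{\sqrt n}\sim\frac{c_1\zeta^{-\beta}}8\,r_n(D),\qquad\frac{\tilde R}{\sqrt n}\asymp\tilde r_n(D).$$
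In particular, $\rho$, $R$ and $\tilde R$ tend to infinity, and Lemma 10 applies for large $n$.

For Theorem 1, take $\zeta=1$. Here $\tilde r_n(D)=r_n(D)$, so either alternative of Lemma 10 gives the claim.

For Theorem 2, we have $3(D-t)=d-t$, and hence $\rho^6/B\to c_1^6\zeta^{-3(2\beta+D)}$. Taking $\zeta$ large excludes (b), and (a) gives the claim.

For Theorem 4, alternative (a) would imply
$$E_{f_0}\|\bar f_n-f_0\|\ge(1-o(1))\,\frac{c_1\zeta^{-\beta}}{16}\,r_n(D).$$
This contradicts the hypothesis if $\zeta$ is small enough in terms of $C_0$. Hence (b) holds for large $n$, which gives the claim. $\square$

## Appendix A. Remaining proof: Lemma 10

Draw $Y\sim P_{f_0}$ and then $f\sim\Pi(\cdot|Y)$. Put
$$X_1=\sqrt n\,\|\bar f_n-f_0\|,\qquad X_2=\sqrt n\,\|f-f_0\|.$$

**Finite-dimensional priors.** Suppose that $\Pi$ is supported on a finite-dimensional subspace, which we enlarge to contain the system. Let $f_0=\theta/\sqrt n$ with $\theta\in\Theta$.

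The variable $X_1$ is a 1-Lipschitz function of $Z$, so its variance is at most one by (1). The conditional variance of $X_2$ given $y$ is also at most one by (1). For a unit vector $v$, Cauchy–Schwarz and (1) give
$$\big|\partial_vE[X_2|y]\big|=\big|\operatorname{Cov}_{\nu_y}(|x-\theta|,\langle x,v\rangle)\big|\le1.$$
Hence $E[X_2|y]$ has variance at most one, and $\operatorname{Var}X_2\le2$.

If $X\ge0$ satisfies $\operatorname{Var}X\le2$ and $EX^2\ge r^2$, then
$$P(X<r/2)\le32/r^2.\tag{7}$$
This is trivial for $r^2\le32$. Otherwise $EX\ge\sqrt{r^2-2}\ge3r/4$, and Chebyshev's inequality applies.

If the hypothesis of Lemma 9 fails at some $\theta$, then $EX_2^2\ge EX_1^2>R^2$ there, and (7) gives (a). If the hypothesis holds, then Lemma 9 and (7) give (b).

**General priors.** Choose an orthonormal basis of $L^2$ whose initial elements span the system. Let $T_M$ be the projection onto its first $M$ elements, and let $\Pi^{M}$ be the image of $\Pi$ under $T_M$. The lemma holds for each $\Pi^M$. Since $\Theta$ is finite, the same alternative holds with the same $f_0$ along a subsequence. The events in (a) and (b) are open, so by the portmanteau theorem it suffices to show that $X_1$ and $X_2$ under $\Pi^M$ converge in distribution to their counterparts under $\Pi$.

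Choose $r$ with $\Pi(\|f\|\le r)\ge2/3$. Borell's lemma [28] bounds the mean of a norm under a log-concave law by a universal multiple of its $2/3$-quantile. Thus $\int\|T_Mf\|\,d\Pi\le Cr$ for all $M$, and $\int\|f\|\,d\Pi<\infty$.

Let $L(f)=e^{nY(f)-n\|f\|^2/2}$, in a jointly measurable version. Then $E_0L(f)=1$, and Pinsker's inequality gives
$$E_0|L(T_Mf)-L(f)|\le\min\big(2,\sqrt n\,\|f-T_Mf\|\big).$$
For a 1-Lipschitz map $\varphi$ from $L^2$ to $\mathbb R$ or to $L^2$, it follows that
$$E_0\big\|\varphi(T_Mf)L(T_Mf)-\varphi(f)L(f)\big\|\le\|f-T_Mf\|+\|\varphi(f)\|\min\big(2,\sqrt n\,\|f-T_Mf\|\big).$$
The $\Pi$-integral of the right-hand side tends to zero by dominated convergence. This applies also to $\varphi=1$, and $\int L\,d\Pi>0$ almost surely. Therefore
$$\int\varphi\,d\Pi^M(\cdot|Y)\to\int\varphi\,d\Pi(\cdot|Y)$$
in $P_0$-probability, and hence in $P_{f_0}$-probability because $P_{f_0}\ll P_0$. Taking $\varphi(f)=f$ gives the convergence of $X_1$. Taking bounded Lipschitz functions of $\|f-f_0\|$ gives that of $X_2$. $\square$
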